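# Corruption-Corrected Learning: A Short Proof and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrupted training data can often be compensated for by changing the loss. Iacovissi, Lu and Williamson showed how to do so when attributes and labels are corrupted together, giving a correction formula for each of seven ways in which the Bayesian inverse of the corruption may factorize. We give a shorter proof of their theorem. Its identities are linear in the loss, and for an indicator loss they hold by definition. This observation has three consequences. First, a single verification yields their Data Processing Equalities for all corruption types. Second, it yields the correction theorem, without assuming that the loss is bounded or that a minimizer exists. Third, it shows what the remaining hypotheses do: factorization can be dispensed with, whereas recovery of the clean distribution is necessary.

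**Keywords:** Markov kernels, loss correction, Bayesian inverse, Bayes risk, indicator losses

## 1 Introduction

A learner is seldom trained on the distribution by which it is judged. Labels are recorded wrongly and attributes are measured imprecisely, so the best model for the observed data may differ from the best model for the clean data. Loss correction responds by changing the training objective until the two agree.

Much of the theory concerns label noise (Natarajan et al., 2013; Patrini et al., 2017; van Rooyen and Williamson, 2018). Williamson and Cranko (2022) also treated attribute noise, and showed that passing data through a Markov kernel amounts to transforming the class of functions being optimized.

Iacovissi, Lu and Williamson (2026), henceforth ILW, extended both lines of work to a taxonomy of joint corruptions. Their development culminates in the generalized loss-correction theorem of their Section 5.2.3, which we take as their main theorem. Its proof passes through a risk identity obtained by Fubini–Tonelli, an inverted form of that identity, a lemma on minimizers, and a separate theorem for label corruption. A push-forward computation then treats one type. The other types are obtained by adapting it, using action formulas from their Data Processing Equalities. The appendix on those equalities consists of two lemmas, four theorems and a corollary.

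We know of no other published proof of the full statement. Our aim is to replace this chain of results by one verification.

### 1.1 Motivations, Approach, and Contributions

ILW fix an arbitrary loss and go through the types of kernel. We fix an arbitrary kernel and decompose the loss. The decomposition is the usual passage from indicators to measurable functions, called the "standard machine" by Williams (1991). The framework, the correction formulas and the idea of applying a risk equality to the Bayesian inverse are due to ILW. Our contributions are the following.

**C1 One Equality for All Corruption Types.** Theorem 3 gives the formula for the transformed loss and the value of its risk at the same time. Its proof uses only term-by-term integration of a nonnegative series.

**C2 A Short Proof of the Correction Theorem.** The main theorem of ILW follows by substitution (Theorem 7). The complete argument consists of the decomposition (3) and the proofs of Theorems 3 and 7. It has no case analysis and invokes no result of ILW.

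**C3 The Role of the Hypotheses.** The same argument covers cleaning kernels that do not factorize (Proposition 10), and losses built from indicators give a converse (Proposition 11). Neither result is needed for the main theorem.

## 2 Technical Background

### 2.1 Markov Kernels

Let $X$ be a standard Borel space of attributes, $Y$ a finite set of labels, and $Z=X\times Y$. Let $\Delta$ be the simplex of probability distributions on $Y$. Integrands take values in $[0,\infty]$, with $0\cdot\infty=0$.

A *Markov kernel* $\kappa\colon S\rightsquigarrow T$ assigns a probability measure $\kappa(s,\cdot)$ on $T$ to each $s\in S$, so that $s\mapsto\kappa(s,C)$ is measurable for every measurable $C$. It acts on distributions and functions by

$$
(Q\circ\kappa)(C):=\int\kappa(s,C)\,Q(ds),\qquad \kappa f(s):=\int f(t)\,\kappa(s,dt). \tag{1}
$$

We write $\kappa(s,t)$ for $\kappa(s,\{t\})$, and $\delta_X$ for the identity kernel on $X$. The *superposition* of $\tau\colon S\rightsquigarrow X$ and $\lambda\colon S\rightsquigarrow Y$ is the kernel $\tau\otimes\lambda\colon S\rightsquigarrow Z$ given by

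$$
(\tau\otimes\lambda)(s,A\times\{y\}):=\tau(s,A)\,\lambda(s,y). \tag{2}
$$

This specifies it completely, since every measurable subset of $Z$ is a finite disjoint union $\bigcup_y A_y\times\{y\}$.

### 2.2 Supervised Learning and Indicator Losses

**Definition 1.** A *model* is a measurable map $h\colon X\to\Delta$, and a *loss* is a measurable map $\ell\colon\Delta\times Y\to[0,\infty]$. A *learning problem* $(\ell,\mathcal H,P)$ consists of a loss, a set of models and a distribution on $Z$. We put $(\ell\circ h)(x,y):=\ell(h(x),y)$ and $\ell\circ\mathcal H:=\{\ell\circ h:h\in\mathcal H\}$. The *risk* of a function and the *Bayes risk* of a class of functions are

$$
\mathrm R_P[f]:=\int f\,dP,\qquad \mathrm{BR}_{\mathcal F}(P):=\inf_{f\in\mathcal F}\mathrm R_P[f].
$$

An *indicator loss* is a loss $\mathbf 1_{B\times\{y\}}$, with $B\subseteq\Delta$ Borel and $y\in Y$. Every loss can be written as

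$$
\ell=\sum_{n\ge1}c_n\ell_n,\qquad c_n\in[0,\infty),\quad \ell_n\text{ indicator losses}. \tag{3}
$$

To see this, take simple functions $0=s_0\le s_1\le\cdots$ increasing to $\ell$. Then $\ell=\sum_k(s_k-s_{k-1})$, and each difference is a finite nonnegative combination of indicator losses because $Y$ is finite.

## 3 A Common Notation for the Corruption Types

**Definition 2.** A *corruption* is a Markov kernel $\kappa\colon Z\rightsquigarrow Z$; it replaces $P$ by $\tilde P:=P\circ\kappa$. It is *one-step* if $\kappa=\tau\otimes\lambda$ for some $\tau\colon Z\rightsquigarrow X$ and $\lambda\colon Z\rightsquigarrow Y$.

ILW also ask that the two factors admit no further decomposition, a restriction we do not need. They classify one-step kernels by the domains of the factors. We regard a kernel with domain $X$ or $Y$ as a kernel on $Z$ that ignores one coordinate, so all their types fall under Definition 2.

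Given $\tau$, $\lambda$, a loss $\ell$ and a model $h$, write

$$
\lambda\ell(u,z):=\sum_{y\in Y}\lambda(z,y)\,\ell(u,y),\qquad (h\#\tau)(z)(B):=\tau\big(z,h^{-1}(B)\big).
$$

The second expression is a distribution on $\Delta$. The *transformed loss* is

$$
\tilde\ell(h,z):=\mathbb E_{u\sim(h\#\tau)(z)}\big[\lambda\ell(u,z)\big]. \tag{4}
$$

Deleting the ignored coordinates from (4) gives the seven formulas of ILW, listed in Table 1.

| Domain of $\tau$ | Domain of $\lambda$ | $\tilde\ell(h,x,y)$ | Item in ILW's theorem |
|---|---|---|---|
| $X$ | $Y$ | $\mathbb E_{u\sim(h\#\tau)(x)}[\lambda\ell(u,y)]$ | 1 |
| $X$ | $X\times Y$ | $\mathbb E_{u\sim(h\#\tau)(x)}[\lambda\ell(u,x,y)]$ | 1 |
| $X\times Y$ | $Y$ | $\mathbb E_{u\sim(h\#\tau)(x,y)}[\lambda\ell(u,y)]$ | 1 |
| $Y$ | $X$ | $\mathbb E_{u\sim(h\#\tau)(y)}[\lambda\ell(u,x)]$ | 2 |
| $Y$ | $X\times Y$ | $\mathbb E_{u\sim(h\#\tau)(y)}[\lambda\ell(u,x,y)]$ | 3 |
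| $X\times Y$ | $X$ | $\mathbb E_{u\sim(h\#\tau)(x,y)}[\lambda\ell(u,x)]$ | 3 |
| $X\times Y$ | $X\times Y$ | $\mathbb E_{u\sim(h\#\tau)(x,y)}[\lambda\ell(u,x,y)]$ | 4 |

*Table 1: Formula (4) written out for each type.*

## 4 Consequences of Corruption: One Equality for All Types

### 4.1 Verification on Indicator Losses

**Theorem 3.** *Let $K=\tau\otimes\lambda$ be one-step, and let $Q$ be a distribution on $Z$. For every loss $\ell$ and model $h$, the function $\tilde\ell(h,\cdot)$ is measurable, and*

$$
\tilde\ell(h,z)=\int_X\lambda\ell(h(x'),z)\,\tau(z,dx')=K(\ell\circ h)(z)\qquad\text{for all }z\in Z, \tag{5}
$$

$$
\mathrm R_Q\big[\tilde\ell(h,\cdot)\big]=\mathrm R_{Q\circ K}[\ell\circ h]. \tag{6}
$$

**Proof.** Let $\ell=\mathbf 1_{B\times\{y\}}$ and $A=h^{-1}(B)$. Then

$$
\ell\circ h=\mathbf 1_{A\times\{y\}},\qquad \lambda\ell(u,z)=\mathbf 1_B(u)\,\lambda(z,y).
$$

Each of the three expressions in (5) is therefore $\tau(z,A)\lambda(z,y)$, which is measurable in $z$. By (1) and (2), both sides of (6) are $\int\tau(z,A)\lambda(z,y)\,Q(dz)$.

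For a general loss, substitute the series (3). Every expression in (5) and (6) is built from $\ell$ by evaluations, nonnegative sums and integrals, so by monotone convergence it can be computed term by term. The identities and the measurability thus pass from the $\ell_n$ to $\ell$. ∎

### 4.2 Data Processing Equalities

As $h$ ranges over $\mathcal H$, the middle expression in (5) ranges over the class that ILW denote by $\tau(\lambda\ell\circ\mathcal H)$. The Bayes risk equalities of their Sections 4.2 and 4.3 are consequently one statement.

**Corollary 4 (ILW).** *For every learning problem and every one-step corruption,*

$$
\mathrm{BR}_{\ell\circ\mathcal H}\big(P\circ(\tau\otimes\lambda)\big)=\mathrm{BR}_{\tau(\lambda\ell\circ\mathcal H)}(P). \tag{7}
$$

**Proof.** Set $Q=P$ in (6) and take the infimum over $h\in\mathcal H$. ∎

ILW accompany these equalities with formulas for the corrupted distribution. We recover them for completeness, although the correction theorem does not need them.

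Let $P=\pi_Y\times E=\pi_X\times F$, with experiment $E\colon Y\rightsquigarrow X$ and posterior $F\colon X\rightsquigarrow Y$. This means that integration against $P$ is iterated integration against $\pi_Y(dy)E(y,dx)$, or against $\pi_X(dx)F(x,dy)$. For a kernel $\rho$ with domain $Z$, put

$$
(E\circ_X\rho)(y,\cdot):=\int\rho((x,y),\cdot)\,E(y,dx),\qquad (F\circ_Y\rho)(x,\cdot):=\int\rho((x,y),\cdot)\,F(x,dy).
$$

**Proposition 5.** *If at least one of $\tau,\lambda$ ignores $x$, then*

$$
P\circ(\tau\otimes\lambda)=\pi_Y\circ\big[(E\circ_X\tau)\otimes(E\circ_X\lambda)\big]. \tag{8}
$$

*If at least one of them ignores $y$, then*

$$
P\circ(\tau\otimes\lambda)=\pi_X\circ\big[(F\circ_Y\tau)\otimes(F\circ_Y\lambda)\big]. \tag{9}
$$

*If both depend on both coordinates, (8) and (9) can both fail.*

The proof is in Appendix A. To read off the formulas of ILW, note that $E\circ_X\rho$ is $\rho$ when $\rho$ ignores $x$, and is the ordinary composition $E\circ\rho$ when $\rho$ ignores $y$. The corresponding statements hold for $F$. The last assertion makes precise their observation that the last type in Table 1 has no such decomposition in general.

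## 5 Loss Correction: The Same Equality in Reverse

Theorem 3 moves a kernel from the distribution to the loss. We now use it to answer the following question.

> *Which loss makes the corrupted distribution assign every model its clean risk?*

### 5.1 Existing Work on Corrected Losses

**Reconstruction.** When a label-noise matrix has a suitable one-sided inverse, applying that inverse to the loss gives an unbiased correction (Natarajan et al., 2013; Patrini et al., 2017; van Rooyen and Williamson, 2018). This correction does not depend on the clean distribution, but it may take negative values.

**Posterior averaging.** One may instead average the clean loss over the clean examples that could have produced the observation. For weak labels, this appears in Feng et al. (2020) and in the marginal chain method of Chiang and Sugiyama (2023). Yin et al. (2026, Theorem 3) use it for instance-dependent label noise. For errors in the attributes, the same idea underlies the expected estimating equations of Wang and Pepe (2000). The correction of ILW belongs to this second family.

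### 5.2 Generalized Corruption-Corrected Learning

#### 5.2.1 The Cleaning Kernel

**Definition 6** (Dahlqvist et al., 2016; Cho and Jacobs, 2019). Let $\tilde P=P\circ\kappa$. A *Bayesian inverse*, or *cleaning kernel*, of $\kappa$ is a Markov kernel $\kappa^\dagger\colon Z\rightsquigarrow Z$ such that

$$
\int_C\kappa(z,C')\,P(dz)=\int_{C'}\kappa^\dagger(z,C)\,\tilde P(dz)\qquad\text{for all measurable }C,C'\subseteq Z. \tag{10}
$$

*Generalized corruption-corrected learning* (GCL), as defined by ILW, asks for a nonnegative real function $\tilde\ell(h,z)$ with two properties. It must equal $\kappa^\dagger(\ell\circ h)(z)$ for all $h$ and $z$. In addition, a minimizer of the clean risk over $\mathcal H$ must also minimize the risk of $\tilde\ell$ under $\tilde P$.

#### 5.2.2 The Correction Theorem

**Theorem 7 (ILW, with weaker hypotheses).** *Let $(\ell,\mathcal H,P)$ be a learning problem, let $\kappa$ be a corruption, and let $\tilde P=P\circ\kappa$. Suppose that $\kappa$ has a one-step cleaning kernel $\kappa^\dagger=\tau\otimes\lambda$. Define $\tilde\ell$ by (4), that is, by the appropriate row of Table 1. Then $0\le\tilde\ell\le\sup\ell$, and for every model $h$,*

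$$
\tilde\ell(h,z)=\kappa^\dagger(\ell\circ h)(z)\qquad\text{for all }z\in Z, \tag{11}
$$

$$
\mathrm R_{\tilde P}\big[\tilde\ell(h,\cdot)\big]=\mathrm R_P[\ell\circ h]. \tag{12}
$$

*Hence the corrected and clean risks have the same infimum and the same minimizers over $\mathcal H$. In particular, if $\ell$ is bounded and the clean problem has a minimizer, then $\tilde\ell$ meets the requirements of GCL.*

**Proof.** Taking $C'=Z$ in (10) gives $\tilde P\circ\kappa^\dagger=P$. With $K=\kappa^\dagger$ and $Q=\tilde P$, identities (5) and (6) become (11) and (12). By (12), the two risks are the same function of $h$. The bounds hold because (4) is an average of values of $\ell$. ∎

#### 5.2.3 Label Corruption

The label-correction theorem, which ILW prove first, is now a special case.

**Corollary 8.** *If $\kappa^\dagger=\delta_X\otimes\lambda$, then Theorem 7 holds with $\tilde\ell(h,x,y)=\lambda\ell(h(x),x,y)$, where any argument that $\lambda$ ignores may be deleted. Every label corruption $\kappa=\delta_X\otimes\lambda_0$ has a cleaning kernel of this form.*

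**Proof.** The distribution $(h\#\delta_X)(x)$ is the point mass at $h(x)$, which gives the first claim. For the second, put

$$
\lambda\big((x,\tilde y),y\big):=\frac{F(x,y)\,\lambda_0((x,y),\tilde y)}{\sum_{y'}F(x,y')\,\lambda_0((x,y'),\tilde y)},
$$

using the uniform distribution where the denominator vanishes. For $C=A\times\{y\}$ and $C'=A'\times\{\tilde y\}$, both sides of (10) equal $\int_{A\cap A'}F(x,y)\lambda_0((x,y),\tilde y)\,\pi_X(dx)$. Finite disjoint unions give all other $C,C'$. ∎

As in ILW's proof, $\lambda$ is a factor of the *cleaning* kernel. It can depend on $x$ even when $\lambda_0$ does not.

### 5.3 Discussion of the Proof and Its Hypotheses

#### 5.3.1 Comparison with Conditional Expectation

Posterior averaging suggests another short route to Theorem 7. One identifies $\kappa^\dagger(\ell\circ h)$ with a conditional expectation by the disintegration theorem, and applies the tower rule. One then splits $\tau\otimes\lambda$ by Fubini's theorem and changes variables from $x$ to $h(x)$.

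Disintegration, Fubini's theorem and the change of variables are each normally proved by extension from indicators. Theorem 3 makes that extension once, on the final identities, and so needs none of the three. It needs no monotone class argument either, because the sets $B\times\{y\}$ produce all measurable subsets of $\Delta\times Y$ by finite unions.

#### 5.3.2 Cleaning Kernels That Do Not Factorize

The one-step hypothesis concerns $\kappa^\dagger$, and it can fail for very simple $\kappa$.

**Example 9.** Let $X$ be finite and $\kappa=\tau_0\otimes\lambda_0$, where $\tau_0\colon X\rightsquigarrow X$ and $\lambda_0\colon Y\rightsquigarrow Y$ have positive entries. By (10),

$$
\kappa^\dagger\big((\tilde x,\tilde y),(x,y)\big)=\frac{P(x,y)\,\tau_0(x,\tilde x)\,\lambda_0(y,\tilde y)}{\tilde P(\tilde x,\tilde y)}.
$$

For fixed $(\tilde x,\tilde y)$, this is a function of $x$ times a function of $y$ exactly when $P(x,y)$ is. Thus $\kappa^\dagger$ is one-step only if the clean attribute and label are independent.

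Our proof considers one label at a time, so the attribute factor may be allowed to depend on that label. For any cleaning kernel, set

$$
\lambda(z,y):=\kappa^\dagger(z,X\times\{y\}),\qquad \tau_y(z,A):=\frac{\kappa^\dagger(z,A\times\{y\})}{\lambda(z,y)},
$$

and let $\tau_y(z,\cdot)$ be a fixed distribution where $\lambda(z,y)=0$.

**Proposition 10.** *For an arbitrary cleaning kernel, the conclusions of Theorem 7 hold with*

$$
\tilde\ell(h,z):=\sum_{y\in Y}\lambda(z,y)\,\mathbb E_{u\sim(h\#\tau_y)(z)}[\ell(u,y)].
$$

**Proof.** For $\ell=\mathbf 1_{B\times\{y\}}$ and $A=h^{-1}(B)$, both sides of (11) equal $\kappa^\dagger(z,A\times\{y\})$. By (10) with $C'=Z$, both sides of (12) equal $P(A\times\{y\})$. Summing the series (3) gives both identities, and measurability, for every loss. The remaining conclusions follow as in Theorem 7. ∎

This applies to every corruption. A random element of a standard Borel space has a regular conditional distribution given any other random element (Kallenberg, 2002, Theorem 6.3), and the distribution of the clean example given the corrupted one satisfies (10).

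#### 5.3.3 A Converse

Of the content of (10), the proof of Theorem 7 used only $\tilde P\circ\kappa^\dagger=P$. That much is necessary, even if one asks only for a common minimizer.

**Proposition 11.** *Let $|Y|\ge2$, let $P,\tilde P$ be distributions on $Z$, and let $\tau\otimes\lambda$ be one-step. With $\tilde\ell$ as in (4), the following are equivalent.*

1. *$\tilde P\circ(\tau\otimes\lambda)=P$.*
2. *For every bounded loss and every class of two models, $\mathrm R_{\tilde P}[\tilde\ell(h,\cdot)]$ and $\mathrm R_P[\ell\circ h]$ have a common minimizer.*

**Proof.** Put $P'=\tilde P\circ(\tau\otimes\lambda)$. By (6), the corrected risk is $\mathrm R_{P'}[\ell\circ h]$, so the first statement implies the second.

If $P'\ne P$, they differ on some set $C=A\times\{y\}$. Choose $c$ strictly between $P(C)$ and $P'(C)$, and distinct $u_0,u_1,u_2\in\Delta$. Let $h$ equal $u_1$ on $A$ and $u_0$ elsewhere, let $g\equiv u_2$, and take

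$$
\ell=\mathbf 1_{\{u_1\}\times\{y\}}+c\,\mathbf 1_{\{u_2\}\times Y}.
$$

Then $\ell\circ h=\mathbf 1_C$ and $\ell\circ g\equiv c$. One of the two risks strictly prefers $h$ and the other strictly prefers $g$, so they have no common minimizer in $\{h,g\}$. ∎

## 6 Conclusions

The Data Processing Equalities and the correction formulas of ILW follow from one identity, which needs to be checked only on indicator losses.

- Applied to the corruption kernel and the clean distribution, it describes the consequences of corruption.
- Applied to the cleaning kernel and the corrupted distribution, it gives the correction.
- The type of the kernel determines which arguments appear in the formula, and plays no part in the proof.

### 6.1 Limitations and Future Work

The technique is classical, and the gain lies in removing the intermediate results and the case analysis. As in ILW, the statements concern distributions rather than samples, and the cleaning kernel depends on the unknown clean distribution. Estimating that kernel under attribute corruption, and controlling the resulting error, are not addressed here.

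## Appendix A. Proof of the Formulas for the Corrupted Distribution

**Proof of Proposition 5.** By (1) and (2), the mass that $P\circ(\tau\otimes\lambda)$ gives to $A\times\{y'\}$ is

$$
\int\pi_Y(dy)\int E(y,dx)\,\tau((x,y),A)\,\lambda((x,y),y').
$$

If one factor ignores $x$, it is constant in the inner integral. That integral then equals $(E\circ_X\tau)(y,A)\,(E\circ_X\lambda)(y,y')$, which proves (8). Integrating against $\pi_X(dx)F(x,dy)$ instead proves (9).

For the last assertion, let $X=Y=\{0,1\}$, let $P$ be uniform, and let both $\tau$ and $\lambda$ send $(x,y)$ to the point mass at $x+y \bmod 2$. Then $P\circ(\tau\otimes\lambda)$ is uniform on $\{(0,0),(1,1)\}$, while the right-hand sides of (8) and (9) are uniform on all four points. ∎

## References

C.-K. Chiang and M. Sugiyama. Unified risk analysis for weakly supervised learning. arXiv:2309.08216, 2023.

K. Cho and B. Jacobs. Disintegration and Bayesian inversion via string diagrams. *Mathematical Structures in Computer Science*, 29(7):938–971, 2019.

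F. Dahlqvist, V. Danos, I. Garnier, and O. Kammar. Bayesian inversion by ω-complete cone duality. In *CONCUR*, 2016.

L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An, and M. Sugiyama. Provably consistent partial-label learning. In *Advances in Neural Information Processing Systems*, 2020.

L. Iacovissi, N. Lu, and R. C. Williamson. Corruptions of supervised learning problems: Typology and mitigations. *Journal of Machine Learning Research*, 27(72):1–73, 2026. arXiv:2307.08643.

O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, 2013.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18(228):1–50, 2018.

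C. Y. Wang and M. S. Pepe. Expected estimating equations to accommodate covariate measurement error. *Journal of the Royal Statistical Society, Series B*, 62(3):509–524, 2000.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

R. C. Williamson and Z. Cranko. Information processing equalities and the information–risk bridge. arXiv:2207.11987, 2022.

R. Yin, K. Ishiguro, M. Hirose, and K. Higuchi. Learning from partially corrected labels: A framework for human-in-the-loop data curation with statistical guarantees. arXiv:2612.37605, 2026.
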